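\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Poly}{\mathrm{Poly}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Vr}{V^{\mathrm{ref}}}

\title{Pooling Unlabeled Sources in Tiered RL:\\ A Quadratic Threshold}
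\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Tiered Reinforcement Learning, a high-tier (target) task is learned in parallel with $W$ low-tier (source) tasks, none of which may be sacrificed. We ask how far the target's worst-case regret can be reduced when $m$ sources are close to it, the learner does not know which, and the others are arbitrary. For MDPs with $S$ states, $A$ actions and horizon $H$, we show that $(SA)^2$ sources remove $S$ and $A$ from the leading term of the $K$-episode regret. That term becomes $\tO(\Poly(H)\sqrt{KW/m})$, even if the close sources are a small minority. Every source keeps its minimax regret, and under Optimal Value Dominance so does the target when no source is close. The exponent $2$ is sharp: with $(SA)^{2-\eta}$ sources the regret is $\widetilde\Omega((SA)^{\eta/48}\sqrt K)$ even if $99\%$ of them are exact copies of the target, whereas $SA$ labeled copies would suffice. With at most $\sqrt{SA}$ sources, a constant fraction of them close, the same algorithm attains the optimal linear speed-up.
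\end{abstract}

\section{Introduction}

Tiered RL \cite{tiered,HH} models a valuable task that must be learned at the same time as cheaper, related tasks. Examples are a robot running beside a fleet of simulators, or a risk-averse user group served beside many others. Huang and He \cite{HH} showed that the target can benefit without knowing how similar the sources are, provided the sources' optimal values dominate its own. They call this condition Optimal Value Dominance (OVD). The benefit is that the $\log K$ factor in the gap-dependent regret disappears on some state-action pairs.

Their algorithm follows one source at a time in each state, so its guarantee is no better with a thousand copies of the target than with one. They leave open whether several close sources can be combined to accelerate learning, with a guarantee for a specified task \cite[Appx.~A.4]{HH}. Much is at stake here. If the copies were labeled, pooling their data would divide the $SA$ in the minimax regret $\sqrt{SAK}$ by their number \cite{fedq}. Without labels, the obvious remedy is to compare each source with the target first. But such a comparison can cost as much as learning the target alone. We therefore ask:
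\textbf{Can unlabeled sources free the target's regret from the size of the MDP, at no cost to any task, and how many sources does this take?}

Write $Z=SA$. Table~\ref{tab} summarizes our answer.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Number of sources & $W\le\sqrt Z$ & $W=Z^{2-\eta}$, $0<\eta\le1$ & $W\ge Z^2$\\
\midrule
Upper bound & $\sqrt{Z/W}$ & $Z^{\eta/6}$ & $1$\\
Lower bound & $\sqrt{Z/W}$ & $Z^{\eta/48}$ & $1$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $\sqrt K$ in the target's regret when a fixed fraction (at most $1/2$) of the sources are unlabeled copies, up to logarithms and powers of $H$.}\label{tab}
\end{table}

\textbf{The first contribution} is a lower bound (Sec.~\ref{sec:lower}). Nearly $Z^2$ sources are necessary, however large the constant fraction of copies is. We also show that OVD cannot be dropped.

\textbf{The second contribution} is an estimator for a pool of unlabeled sources (Sec.~\ref{sec:agg}). The sources search together for quantities on which they disagree, and the target is consulted only to settle these disagreements. The total cost of consulting it is nearly independent of the number of quantities.

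\textbf{The third contribution}, our main result, is a Tiered RL algorithm for which $Z^2$ sources suffice (Sec.~\ref{sec:rl}). It needs no majority of close sources, no separation between tasks, and no structure among the dissimilar ones.

\subsection{Closely Related Work}

Apart from \cite{HH}, the nearest guarantee for online RL is that of Chen et al.\ \cite{chen}. With a fraction $\rho<1/3$ of Byzantine agents, their per-agent regret is $\tO((\rho+W^{-1/2})H^2S\sqrt{AK})$. For constant $\rho$ this gives no gain over learning alone. Their adversary is stronger than ours, since it may fabricate data. Related adversarial models have been studied for bandits \cite{AK,mitra} and for federated Q-learning \cite{maity}. Clustering methods \cite{BL,gentile,ghosh} assume that all tasks fall into a few groups, and their guarantees depend on the separation between groups. The cost of not knowing which sources are useful is studied for supervised learning in \cite{HK,HX,CM}.

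Several of our tools come from earlier work.
\begin{itemize}
\item Filtering by second moments is from robust statistics \cite{DKK}. It is combined with multiplicative weights in \cite{DHL}, and with a small trusted sample in \cite{CSV}.
\item Products of split-sample estimates across tasks are used in \cite{kong}. Our multi-scale comparisons follow Levin's work investment strategy \cite{goldreich}.
\item The RL reduction uses policy elimination \cite{qiao}, exploration by inverse counts \cite{menard}, and optimal design \cite{KW}.
\item The lower bounds use moment matching \cite{CL}, the classical bandit argument \cite{auer}, and the trade-off argument of \cite{lattimore}.
\end{itemize}

\section{Preliminary and Problem Formulation}

\textbf{Tiered Episodic Tabular RL}\quad
There is a target $M_0$ and there are sources $M_1,\dots,M_W$. All have the same $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. For $z=(h,s,a)$, task $w$ has an unknown transition law $\mP_w(\cdot|z)$ and a random reward in $[0,1]$ with unknown mean $r_w(z)$. In each of $K$ iterations, the learner plays one episode in every task. It knows $K$, and may use all past data when choosing the policy of any task. In this respect we extend \cite{HH}, where each source acts on its own data only.

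\textbf{Performance Measure}\quad
Let $v_w(\pi)$ be the value of $\pi$ at $s_1$ in $M_w$, and $v_w^*=\max_\pi v_w(\pi)$. If $\pi_w^k$ is played in task $w$ at iteration $k$, then
\[
\Regret_K(M_w)=\EE\sum_{k=1}^K\big(v^*_w-v_w(\pi^k_w)\big).
\]
We assume neither gaps nor unique optimal policies. Our \emph{baseline} is the single-task algorithm of \cite{settling}. For every $K$, with probability $1-\delta$, the sum of its $K$ suboptimalities is $O(\sqrt{SAH^3K\log^5(SAHK/\delta)})$. This is minimax optimal up to logarithms.

\textbf{Frequently Used Notations}\quad
We put $Z=SA$ and $\alpha=m/W$. The probability that $\pi$ visits $z$ in $M_w$ is $d^\pi_w(z)$. In the upper bounds, $L=\lceil c_0\log(2KWSAH)\rceil$ for a large absolute constant $c_0$, and $\tO$ hides powers of $L$. We write $a\preceq b$ if $a\le\Poly(S,A,H,L)\,b$. ``With high probability'' means with failure probability at most $\Poly(K,W,S,A,H,L)\,e^{-L}$.

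\subsection{Assumption and Notion of Closeness}

We need dominance only at the initial state.

\begin{assumption}[OVD]\label{ovd}
Every source satisfies $v^*_w\ge v^*_0-\sqrt{ZH^3/K}$.
\end{assumption}

\begin{definition}[$\beta$-Close]
Source $w$ is $\beta$-close if $|r_w(z)-r_0(z)|+\|\mP_w(\cdot|z)-\mP_0(\cdot|z)\|_1\le\beta$ for all $z$. It is a \emph{copy} if $M_w=M_0$. An \emph{$m$-instance} has at least $m$ copies and satisfies $v_w^*\ge v_0^*$ for all $w$.
\end{definition}

This is stronger than the state-wise closeness of \cite{HH}, which concerns only optimal actions and values. Without gaps, that notion is too weak to help: a source can share the target's optimal action while all its other actions are almost as good.

\section{Lower Bound Results: How Many Sources Are Necessary}\label{sec:lower}

In this section $2\le A\le S$, $H\ge2+\lceil\log_AS\rceil$, $K\ge Z^2$, and $Z$ is sufficiently large. The bounds hold for all algorithms, including those that sacrifice the sources. Proofs are in Appx.~\ref{app:lower}.

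Two costs are elementary. The tasks together must find the best policy, and the target must find out which group of $m$ sources it belongs to.

\begin{proposition}\label{prop:basic}
If $m\le W/2$, every algorithm has, on some $m$-instance,
\[
\Regret_K(M_0)=\Omega\Big(\sqrt{K\big(Z/W+\min\{Z,W/m\}\big)}\Big).
\]
\end{proposition}

\textbf{Quadratically Many Sources Are Needed}\quad
Prop.~\ref{prop:basic} suggests that $W\approx Z$ might suffice. It does not.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$ and $\eta\in(0,1]$. There are $c,Z_0>0$ such that, if $Z\ge Z_0$ and $W\le Z^{2-\eta}$, every algorithm has
\[
\Regret_K(M_0)\ge c\,Z^{\eta/48}\sqrt{K/\log K}
\]
on some $\lceil\alpha W\rceil$-instance.
\end{theorem}

In the hard instance, each episode visits one of several random contexts, and each context hides one good action. The dissimilar sources have randomly perturbed rewards. The perturbations are too weak to identify these sources, but they cancel the evidence for any single good action. What remains is a correlation between \emph{two} good actions within the same source. The learner is thus forced to search over pairs.

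\textbf{OVD and the Choice of $m$ Cannot Be Avoided}\quad
Our algorithm relies on OVD for safety, and takes as a parameter the number $m$ of close sources it should be able to exploit. Both features are necessary.

\begin{theorem}\label{thm:tradeoff}
In each part, let $\sqrt{K\log K}\le R\le r\sqrt K/100$.
\begin{enumerate}
\item Let $r=Z-1$. If an algorithm has target regret at most $R$ whenever all sources are copies, then it has target regret at least $rK/(8000R)$ on some instance.
\item Let $W=Z^2$ and $r=\lfloor Z^{1/48}\rfloor$. There is an absolute constant $\alpha_0>0$ with the following property. If an algorithm has target regret at most $R$ on all $\lceil\alpha_0W\rceil$-instances, then it has target regret at least $rK/(8000R)$ on some $\lfloor W/(2r)\rfloor$-instance.
\end{enumerate}
\end{theorem}

By part 1, without OVD a guarantee of order $\sqrt{ZK}$ on all instances forces $R$ to be of order $\sqrt{ZK}$ too, for any $W$. By part 2, regret of order $\sqrt K$ with many copies forces order $r\sqrt K$ with $W/(2r)$ copies. An algorithm tuned for the latter case achieves order $\sqrt{rK}$.

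\section{Robust Aggregation of Unlabeled Sources}\label{sec:agg}

We first isolate the statistical problem. Let $\cU$ be a finite set of \emph{tests}. Each task $w$ has an unknown value $g_w(u)$ on each test, and we want to estimate $g_0(u)$ for all $u$. Put $f_w=g_w-g_0$, and fix a resolution $\sigma>0$.

An unknown set $G$ of $m$ sources satisfies $|f_w|\le\sigma$. We maintain a shrinking \emph{pool} $\cW\supseteq G$, whose members initially satisfy $|f_w|\le2^I\sigma$ for a known integer $I\ge0$. We also fix a real number $n\le W$ with $n\ge\min\{W,40/\alpha\}$, and put $p=n/W$.

\begin{condition}\label{cond}
Two subroutines are available. Either may remove sources outside $G$ from the pool, and neither removes a member of $G$.
\begin{itemize}
\item \textbf{Compare}$(u,\xi)$, for $\xi\ge\sigma$, removes every source with $|f_w(u)|\ge\xi$.
\item \textbf{Sample} returns, for each $u$, a set $Q(u)\subseteq\cW$ and two numbers $X_w(u),Y_w(u)$ for each $w\in Q(u)$. Given the past, each source belongs to $Q(u)$ with probability at most $p$, and $|Q(u)\cap G|\sim\mathrm{Binomial}(m,p)$. Given also $Q(u)$, these $2|Q(u)|$ numbers are independent, with means $g_w(u)$ and variances at most $\sigma^2\sqrt n$.
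\end{itemize}
\end{condition}

No independence across tests is required.

\begin{algorithm}[h]
$T\gets\lceil20(\log|\cU|+L)\rceil$;\quad $\mathrm{votes}(u)\gets0$ for all $u$.\\
\For{$t=1,\dots,T$}{
Let $\nu_t$ be the distribution with $\nu_t(u)\propto2^{\mathrm{votes}(u)}$.\\
For each $i=0,\dots,I$, draw $\mathrm{Poisson}(L4^i/T)$ tests independently from $\nu_t$, and call \textbf{Compare}$(u,2^i\sigma)$ on each.\\
Call \textbf{Sample}.\\
\For{$u\in\cU$}{
Let $\bar X_t(u),\bar Y_t(u)$ be the averages over $Q(u)$ (zero if it is empty).\\
$\widehat U\gets\frac1n\sum_{w\in Q(u)}(X_w(u)-\bar X_t(u))(Y_w(u)-\bar Y_t(u))$.\\
\lIf{$\widehat U>100\sigma^2$}{$\mathrm{votes}(u)\gets\mathrm{votes}(u)+1$}
}
}
\Return $\widehat g(u)=\mathrm{median}\{\bar X_t(u):t\le T\}$ for all $u$.
\caption{Aggregate}\label{alg:agg}
\end{algorithm}

\textbf{Key Insights: Detecting and Settling Disagreement}\quad
The sampled sources include members of $G$. So their average can be far from $g_0(u)$ only if they disagree on $u$. The statistic $\widehat U$ detects disagreement even though each individual estimate has variance $\sqrt n$ times too large to be useful alone. Tests that receive votes are then brought to the target through \textbf{Compare}.

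A comparison at accuracy $\xi$ will cost about $\xi^{-2}$ episodes, and it is made about $L\xi^2/\sigma^2$ times. So every scale costs about $L/\sigma^2$ in total, whatever $T$ and $|\cU|$ are.

\begin{theorem}\label{thm:agg}
Under Cond.~\ref{cond}, with probability at least $1-(W+I+3)e^{-L}$, Alg.~\ref{alg:agg} satisfies
\[
\max_{u\in\cU}|\widehat g(u)-g_0(u)|\le50\sigma/\sqrt\alpha,
\]
and for each $i$ it calls \textbf{Compare} at accuracy $2^i\sigma$ at most $3L4^i$ times.
\end{theorem}

The proof is in Appx.~\ref{app:agg}.

\section{Robust Tiered RL with Unlabeled Sources}\label{sec:rl}

Define the effective dimension
\[
\Lambda=\frac Wm\left(1+\Big(\frac{Z^2}{W}\Big)^{1/3}+\frac{Z}{\sqrt{mW}}\right).
\]

\begin{theorem}[Main Result]\label{thm:main}
For any $m\in\{1,\dots,W\}$ and $\beta\ge0$, Alg.~\ref{alg:rl} has the following guarantees simultaneously.
\begin{enumerate}
\item On every instance, every source has $\Regret_K(M_w)=\tO(\sqrt{SAH^3K})$.
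\item Under Assump.~\ref{ovd}, the target has $\Regret_K(M_0)=\tO(\sqrt{SAH^3K})$.
\item If at least $m$ sources are $\beta$-close, then whatever the other sources are,
\[
\Regret_K(M_0)=\tO\Big(\sqrt{H^5\Lambda K}+\beta H^2K\sqrt{W/m}+\Poly(S,A,H)\Big).
\]
\end{enumerate}
\end{theorem}

\textbf{Benefits of Knowledge Transfer}\quad
For $W\ge Z^2$ we have $\Lambda\le3W/m$. For $W\le\sqrt Z$ and constant $m/W$ we have $\Lambda=O(Z/W)$. In both regimes, for $m\le W/2$ and $\beta=0$, the leading term matches Prop.~\ref{prop:basic} up to logarithms and powers of $H$. Together with Thm.~\ref{thm:lower}, the theorem locates the threshold.

\begin{corollary}\label{cor}
Fix $\alpha\in(0,1)$ and a sufficiently large constant $c$. Let $Z\to\infty$ with $2\le A\le S$, $2+\lceil\log_AS\rceil\le H\le Z^{o(1)}$, and $W\le K=Z^c$. Target regret $Z^{o(1)}\sqrt K$ is achievable on all $\lceil\alpha W\rceil$-instances if and only if $W\ge Z^{2-o(1)}$.
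\end{corollary}

\textbf{Technical Challenges and Algorithm Design}\quad
From here on, and in Appx.~\ref{app:rl}, rewards are divided by $H$, so that values lie in $[0,1]$. The algorithm eliminates policies in phases. Three difficulties arise.

\emph{First, values are nonlinear in the model.} We linearize them around a rough model built from the target's data. Bars denote quantities of this model.

\begin{lemma}[Pilot]\label{lem:pilot}
There are polynomials $\Gamma,\Gamma'\ge1$ in $S,A,H,L$ with the following property. Let $\Pi$ be a set of deterministic policies, and let $\eps\in(0,1)$ satisfy $\log(1/\eps)=O(L)$. From $\lceil\eps^{-2}\rceil$ target episodes played with policies in $\Pi$, one can compute a model $\bar M$ and functions $\Vr_{h+1}$ with values in $[0,1-h/H]$. Define
\[
\theta_w(z)=r_w(z)+\mP_w\Vr_{h+1}(z),\quad
\bar\theta(z)=\bar r(z)+\bar\mP\Vr_{h+1}(z),\quad
x^\pi(z)=\bar d^\pi(z)\,\mathbb I[\bar d^\pi(z)\ge4\Gamma\eps].
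\]
With high probability, for all $\pi\in\Pi$:
\begin{enumerate}
\item[(a)] $|\bar v(\pi)-v_0(\pi)|\le\Gamma\eps$, and $|\bar d^\pi(z)-d_0^\pi(z)|\le\Gamma\eps$ for all $z$;
\item[(b)] if every policy in $\Pi$ is $8\eps$-optimal for $M_0$, then
\[
\Big|v_0(\pi)-\bar v(\pi)-\sum_zx^\pi(z)\big(\theta_0(z)-\bar\theta(z)\big)\Big|\le\Gamma'\eps^{3/2}.
\]
\end{enumerate}
\end{lemma}

\emph{Second, there are too many policies to use them as tests.} Their number $A^{SH}$ would cost additional powers of $S$. Instead we expand $x^\pi$ in binary. Let $E^\pi_{h,j}$ be the set of $z$ in layer $h$ at which the digit of $x^\pi(z)$ of weight $2^{-j}$ is one. For $k=2^j$, this set belongs to
\[
\cE_{h,j}=\{E\subseteq\text{layer }h:\ \text{some }\pi\in\Pi\text{ has }x^\pi(z)\ge1/k\text{ for all }z\in E\}.
\]
This family has logarithmic size $\tO(k)$. All the sums $k^{-1}\sum_{z\in E}\theta_w(z)$ can be estimated from $t$ episodes with variance $Z/(kt)$. The two factors of $k$ cancel, which gives the threshold $Z^2$. Set
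\begin{equation}\label{eq:par}
J=\lceil\log_2(4ZH/\eps)\rceil,\qquad\sigma=\frac{\eps\sqrt\alpha}{200H(J+1)^2}.
\end{equation}
Appx.~\ref{app:level} constructs estimates $\widehat g_{h,j}(E)$ of $2^{-j}\sum_{z\in E}\theta_0(z)$, and we use
\begin{equation}\label{eq:est}
\widehat v(\pi)=\bar v(\pi)+\sum_{h=1}^H\sum_{j=0}^J\Big(\widehat g_{h,j}(E^\pi_{h,j})-2^{-j}\sum_{z\in E^\pi_{h,j}}\bar\theta(z)\Big).
\end{equation}

\emph{Third, every task must be protected.} We group iterations into \emph{steps} of three. In each step, each task is assigned a mixture of the surviving policies. A task with nothing to measure is assigned any surviving policy. The three episodes of a source are:
\begin{enumerate}
\item the next episode of its own run of the baseline;
\item a \emph{monitor} episode, with a policy drawn from the mixture;
\item a \emph{data} episode, with an independent draw from the mixture.
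\end{enumerate}
The target does the same, except that it also plays the mixture in the first episode. Only data episodes are used for estimation.

Let $\mathrm{Base}_w$ and $\mathrm{Mon}_w$ be the cumulative rewards of the baseline and monitor episodes of task $w$. After each step we apply two guards, with a threshold $\Theta$ given in Eq.~\eqref{eq:theta}.
\begin{itemize}
\item Source $w$ \emph{resigns} if $\mathrm{Mon}_w<\mathrm{Base}_w-\Theta$. It leaves the pool for good, and from then on plays its baseline's current policy in all three episodes.
\item The target \emph{aborts} if $\mathrm{Mon}_0<\min_{w\ge1}\mathrm{Base}_w-\Theta$. It starts the baseline from scratch, and all sources resign.
\end{itemize}
OVD is used only in the second guard. It ensures that keeping up with the worst source is good enough for the target. Let $R_0=\tO(\sqrt{ZHK})$ be the baseline's bound for $\delta=e^{-L}$ in the rescaled units, taken to be at least $\sqrt{ZHK}$.

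\begin{algorithm}[h]
\textbf{Input}: $K,m,\beta$. If $\Theta>R_0$, run the baseline in every task instead of the lines below.\\
$\Pi_1\gets$ all deterministic policies. Keep both guards active throughout.\\
\For{$\ell=1,2,\dots$}{
$\eps\gets2^{-\ell}$; set $J,\sigma$ by Eq.~\eqref{eq:par}.\\
\lIf{$\eps<1/K$ or $\sigma<8\beta$}{assign any policy of $\Pi_\ell$ until the end}
\eIf{$\eps>(4\Gamma')^{-2}$}{
Run the pilot on $\Pi_\ell$ with accuracy $\eps/\Gamma$, and set $\widehat v\gets\bar v$.
}{
Run the pilot on $\Pi_\ell$ with accuracy $\eps$.\\
For each $h\le H$ and $0\le j\le J$, compute $\widehat g_{h,j}$ by Alg.~\ref{alg:agg} as in Appx.~\ref{app:level}.\\
Define $\widehat v$ by Eq.~\eqref{eq:est}.
}
$\Pi_{\ell+1}\gets\{\pi\in\Pi_\ell:\widehat v(\pi)\ge\max_{\Pi_\ell}\widehat v-2\eps\}$.
}
\caption{Robust Tiered RL with Unlabeled Sources}\label{alg:rl}
\end{algorithm}

\section{Conclusion and Future Work}

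Under OVD, unlabeled sources can remove the size of the MDP from the leading term of the target's regret, while every task keeps its minimax guarantee. The number of sources required is $(SA)^{2\pm o(1)}$.

Several questions remain open. The exponents in the middle column of Table~\ref{tab} do not match. The upper bound has an additive $\Poly(S,A,H)$ term, and we have not optimized its powers of $H$. Finally, the algorithm enumerates policies and tests, so it is not computationally efficient.

\appendix

\section{Proofs for Lower Bounds}\label{app:lower}

\subsection{The Hard MDPs and a Change of Measure}

A \emph{gadget with $k$ contexts} is the following MDP. From $s_1$ it moves to one of $k$ states, the contexts, uniformly at random. Below each context, a deterministic $A$-ary tree leads to $\lfloor S/k\rfloor$ states of the last layer. So each context has $q=A\lfloor S/k\rfloor\ge Z/(2k)$ \emph{arms}. A \emph{coordinate} $j$ is a pair (context, arm). Pulling $j$ gives the only reward of the episode, $(1+Y)/2$, where $Y\in\{\pm1\}$ has mean $\theta_j$.

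If $\theta_j=0$ under one law and $\theta_j=\gamma\le1/2$ under another, then each pull contributes $-\frac12\log(1-\gamma^2)\le\gamma^2$ to the KL divergence.

\begin{lemma}\label{lem:com}
Let $\sP,\sP'$ be the laws of the whole transcript under two priors on instances. Suppose that under $\sP'$ the target is fixed, and that each of its pulls outside a set $\cJ$ of coordinates loses at least $\gamma/2$. Let $N_\cJ$ count the target's pulls in $\cJ$. If $\EE_{\sP}N_\cJ\le K/2$ and $\KL(\sP\|\sP')\le1/50$, then every set of instances of probability at least $4/5$ under the second prior contains one with target regret at least $\gamma K/8$.
\end{lemma}

\begin{proof}
Pinsker's inequality gives $\EE_{\sP'}N_\cJ\le0.6K$. Conditioning on the set raises this to at most $0.75K$. So on some instance in the set, at least $K/4$ pulls in expectation lose $\gamma/2$ each.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:basic}]
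Take $k=1$, so that $q=Z$. Let $M^{(i)}$ have $\theta=\gamma$ on arm $i$ and $\theta=0$ elsewhere.

For the first term, let all tasks have $\theta=0$ under $\sP$, and let all equal $M^{(i)}$ under $\sP'$. On average over $i$, we have $\EE_\sP N_{\{i\}}=K/Z$, and the divergence is at most $\gamma^2(W+1)K/Z$. Take $\gamma^2=Z/(200(W+1)K)$. By Markov's inequality, some $i$ satisfies both conditions of Lem.~\ref{lem:com}.

For the second term, let $r=\min\{Z,\lfloor W/m\rfloor\}\ge2$. Under both laws, divide the sources into $r$ groups of size at least $m$, equal to $M^{(1)},\dots,M^{(r)}$. Under $\sP$ the target has $\theta=0$. Choose $i\le r$ with $\EE_\sP N_{\{i\}}\le K/r$, and let the target be $M^{(i)}$ under $\sP'$. Apply Lem.~\ref{lem:com} with $\gamma^2=r/(50K)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}\label{app:mainlower}

Constants in this proof depend only on $\alpha$ and $\eta$. The notation $o(1)$ refers to $Z\to\infty$, uniformly in $K\ge Z^2$. Set
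\[
k=\lceil Z^{\eta/6}\rceil,\qquad D=\lceil8+96/\eta\rceil,\qquad L=10\log K,\qquad b=\frac{k^{1/8}}{\sqrt{KL}}.
\]
Note that $k^{1-D/8}\le Z^{-2}$.

\paragraph{Step 1: the priors.}
Let $F$ be uniform on the nodes $\{ib/D:|i|\le D\}$. For each \emph{level} $v\in\{1/D,2/D,\dots,1\}$, let $F_v=(1-v)\delta_0+vF$. Lagrange interpolation gives constants $c_v$ with
\begin{equation}\label{eq:cv}
\sum_vc_v=1,\qquad\sum_vc_vv^i=0\quad(1\le i<D).
\end{equation}
For $\gamma\in(0,b)$, it also gives a signed measure $\lambda$ on the nodes, of total mass zero, with
\begin{equation}\label{eq:lam}
\int\theta^i\,d\lambda=\gamma^i\quad(1\le i\le2D).
\end{equation}
The weights of $\lambda$ depend only on $\gamma/b$ and $D$, and they tend to zero with $\gamma/b$.

Put $p=1-(1-\alpha)/10$, $a=(1-p)/D$, and $F'_v=F_v-(pc_v/a)\lambda$. Choose $\gamma=c_1b$, with a constant $c_1>0$ so small that every $F'_v$ is a probability measure with $F'_v\ge F_v/2$.

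Let $\cJ$ contain one coordinate from each context. We define two priors, in which the sources are drawn independently.
\begin{itemize}
\item Under $\sP_0$, the target has $\theta=0$. A source is a copy with probability $p$. With probability $a$ for each $v$, it has independent coordinates with law $F_v$.
\item Under $\sP_\cJ$, the target has $\theta=\gamma$ on $\cJ$ and $\theta=0$ elsewhere. A source is a copy with probability $p$. With probability $a$ for each $v$, it has independent coordinates with law $F'_v$ on $\cJ$ and $F_v$ elsewhere.
\end{itemize}
Under $\sP_\cJ$, Markov's inequality gives at least $\alpha W$ copies with probability at least $0.9$. With probability $1-Wke^{-\Omega(q)}$, every other source has an arm with $\theta=b>\gamma$ in every context. So we obtain an $\lceil\alpha W\rceil$-instance with probability at least $4/5$.

\paragraph{Step 2: likelihoods.}
Fix a source. Let $N_j$ be its number of pulls of $j$, and let $\Sigma_j$ be the sum of the corresponding signs $Y$. Define, with the product over those pulls,
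\[
\ell_j(\theta)=\prod(1+\theta Y)=\sum_ie_{j,i}\theta^i,\qquad
h_j=\int\ell_j\,dF-1,\qquad g_j=\int\ell_j\,d\lambda.
\]
For a set $B$ of coordinates, let $\Phi_B(v)=\prod_{j\notin B}(1+vh_j)$. Up to factors common to both priors, the likelihoods of this source's data are
\begin{align*}
\mathcal L_0&=p+a\sum_v\Phi_\emptyset(v),\\
\mathcal L_\cJ&=p\prod_{j\in\cJ}\ell_j(\gamma)+a\sum_v\Phi_\cJ(v)\prod_{j\in\cJ}\Big(1+vh_j-\frac{pc_v}ag_j\Big).
\end{align*}
Write $\rho_w=\mathcal L_\cJ/\mathcal L_0$ for source $w$. The learner's action probabilities cancel in any likelihood ratio. So $d\sP_\cJ/d\sP_0$ is the product of the $\rho_w$ and the target's ratio, even for an adaptive learner.

Also, $\rho_w$ is the likelihood ratio obtained by changing the prior of source $w$ alone, so $\EE_0\rho_w=1$. With $\psi(\rho)=\rho-1-\log\rho\ge0$, we get
\begin{equation}\label{eq:kl}
\KL(\sP_0\|\sP_\cJ)\le\gamma^2\,\EE_0N_\cJ+\sum_w\EE_0\psi(\rho_w),
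\end{equation}
where $N_\cJ$ counts the target's pulls in $\cJ$.

\paragraph{Step 3: a typical event.}
Call the data of a source \emph{typical} if
\begin{enumerate}
\item[(i)] every context occurs at most $2K/k$ times;
\item[(ii)] $|\Sigma_j|\le2\sqrt{LN_j}$ for all $j$, at all times;
\item[(iii)] $b^2|\sum_je_{j,2}|\le7k^{-1/8}$.
\end{enumerate}
We claim that this fails with probability $O(K^{-8})$, for any fixed parameter with $\|\theta\|_\infty\le b$ and whatever the other tasks are.

Item (i) is a Chernoff bound. For (ii), apply Hoeffding's inequality to the first $N$ pulls of each $j$, for all $N\le2K/k$. The fluctuation is at most $\sqrt{2LN}$, and the drift is at most $bN\le\frac12\sqrt{LN}$.

For (iii), note that $\sum_je_{j,2}=\sum_tY_t\Sigma^{(t)}$, where $\Sigma^{(t)}$ is the sum of the earlier signs at the coordinate pulled at time $t$. Under (i) and (ii), these predictable coefficients are bounded by $C_*=2\sqrt{2LK/k}$. Truncate them at $C_*$ and apply Azuma's inequality. This bounds the sum by $C_*(\sqrt{2KL}+Kb)$. Multiplying by $b^2$ gives at most $4k^{-1/4}+3k^{-1/8}$, which proves the claim.

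The claim applies under $\sP_0$, and also when only the prior of source $w$ is changed. Since $-\log\rho_w\le K$ always,
\[
\EE_0\big[\psi(\rho_w)\mathbb I[\text{atypical}]\big]\le\EE_0\big[(\rho_w+K)\mathbb I[\text{atypical}]\big]=O(K^{-7}).
\]
As $W\le K$, atypical data contribute $o(1)$ to Eq.~\eqref{eq:kl}.

\paragraph{Step 4: single coordinates cancel.}
Fix typical data, and put $y_j=b\sqrt{LN_j}$. Then
\[
\textstyle\sum_jy_j^2\le k^{1/4},\qquad\max_jy_j^2\le2k^{-3/4},\qquad\sum_jy_j^4\le2k^{-1/2}.
\]
Every complex $\zeta$ satisfies $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. By (ii), it follows that $|\ell_j(\theta)|\le e^3$ on the complex disc $|\theta|\le(LN_j)^{-1/2}$. Cauchy's estimate gives $|e_{j,i}|b^i\le e^3y_j^i$. By Eq.~\eqref{eq:lam} and the symmetry of $F$,
\begin{gather}
\ell_j(\gamma)-1=O(y_j),\qquad g_j=\ell_j(\gamma)-1+O(y_j^{2D+1}),\label{eq:g}\\
h_j=e_{j,2}\textstyle\int\theta^2dF+O(y_j^4)=O(y_j^2).\notag
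\end{gather}
With (iii), this yields $|\sum_jh_j|=O(k^{-1/8})$ and $\sum_jh_j^2=O(k^{-1/2})$. Both bounds remain true if one coordinate is omitted.

Hence, for $|B|\le1$, the polynomial $\Phi_B$ is $O(1)$ on the complex disc $|v|\le k^{1/8}$. Its constant coefficient is $1$, and its $i$-th coefficient is $O(k^{-i/8})$. By Eq.~\eqref{eq:cv},
\begin{equation}\label{eq:phi}
\Phi_B(v)=1+o(1)\ \text{ on }[0,1],\qquad\sum_vc_v\Phi_B(v)=1+O(k^{-D/8})\qquad(|B|\le1).
\end{equation}

Now expand $\mathcal L_\cJ-\mathcal L_0=\sum_{\emptyset\ne B\subseteq\cJ}\tau_B$, where
\[
\tau_B=p\prod_{j\in B}(\ell_j(\gamma)-1)+a\sum_v\Phi_B(v)\prod_{j\in B}\Big(-\frac{pc_v}ag_j\Big).
\]
For a singleton, Eqs.~\eqref{eq:g} and \eqref{eq:phi} give
\[
\tau_{\{j\}}=p\Big(\ell_j(\gamma)-1-g_j\sum_vc_v\Phi_{\{j\}}(v)\Big)=O(k^{-D/8}).
\]
So the $k$ singletons contribute $O(Z^{-2})$ in total. For larger $B$, note that $1+vh_j\ge1/2$, so $0\le\Phi_B(v)\le2^{|B|}\Phi_\emptyset(v)$. Thus $|\tau_B|\le\prod_{j\in B}(Cy_j)$ for a constant $C$.

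\paragraph{Step 5: pairs are rarely sampled.}
Keep the data fixed, and draw $\cJ$ uniformly. Let $y^{(s)}$ be the value of $y_j$ at the coordinate of $\cJ$ in context $s$. These variables are independent. By Cauchy--Schwarz, their $L^2$ norms satisfy
\[
\sum_s\|y^{(s)}\|_2\le\Big(\frac kq\sum_jy_j^2\Big)^{1/2}\le\frac{k^{5/8}}{\sqrt q}=:\omega=o(1).
\]
Independence and Minkowski's inequality give
\[
\Big\|\sum_{|B|\ge2}\tau_B\Big\|_2\le e^{C\omega}-1-C\omega=O(\omega^2).
\]
Since $\mathcal L_0=1+o(1)$, we conclude that $\EE_\cJ(\rho_w-1)^2=O(\omega^4+Z^{-4})=O(k^{9/2}/Z^2)$.

The inequality $F'_v\ge F_v/2$ gives $\rho_w=\Omega(2^{-k})$, so $\psi(\rho_w)\le O(k)(\rho_w-1)^2$. The law $\sP_0$ does not depend on $\cJ$. We may therefore average Eq.~\eqref{eq:kl} over $\cJ$:
\[
\EE_\cJ\KL(\sP_0\|\sP_\cJ)\le\frac{\gamma^2K}q+O\Big(\frac{Wk^{11/2}}{Z^2}\Big)+o(1)=O(Z^{-\eta/12})+o(1).
\]
Also, $\EE_\cJ\EE_0N_\cJ=K/q$. So some $\cJ$ satisfies both conditions of Lem.~\ref{lem:com}. The resulting regret is $\gamma K/8=\Omega(k^{1/8}\sqrt{K/\log K})$. \qed

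\subsection{Proof of Thm.~\ref{thm:tradeoff}}

Put $\gamma=r/(1000R)$, and reserve the arms $0,\dots,r$ in every context. Let $M$ have $\theta=\gamma$ on arm $0$ and $\theta=0$ elsewhere. Let $M^{(i)}$ be $M$ with arm $i$ raised to $2\gamma$, and let $\cJ_i$ consist of arm $i$ in all contexts.

Suppose that under $\sP$ the target is $M$ and its regret is at most $2R$. Then some $i\in\{1,\dots,r\}$ has
\[
\EE_\sP N_{\cJ_i}\le4R/(\gamma r)\le0.4K.
\]
Let the target be $M^{(i)}$ under $\sP'$. Its contribution to the divergence is at most $(2\gamma)^2\cdot4R/(\gamma r)=0.016$. If the sources contribute $o(1)$, then Lem.~\ref{lem:com} gives regret $\gamma K/8=rK/(8000R)$.

For part 1, take one context, and let all sources equal $M$ under both laws.

For part 2, use the parameters $k,D,b,c_v$ of Appx.~\ref{app:mainlower} with $\eta=1$. Then $2\gamma\le b$. Under both laws, include $\lfloor W/(2r)\rfloor$ copies of each $M^{(i)}$. The remaining sources, at least $W/2$ of them, agree with $M$ on the reserved arms. Their other coordinates are drawn as follows, with $a=(1-p)/D$.
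\begin{itemize}
\item Under $\sP$, they are all zero with probability $p$, and i.i.d.\ from $F_v$ with probability $a$ for each $v$.
\item Under $\sP'$, they are i.i.d.\ from $F_v$ with probability $a+pc_v$ for each $v$.
\end{itemize}
Here $p>0$ is an absolute constant, small enough that $a+pc_v\ge0$ for all $v$. Put $\alpha_0=p/4$.

Under $\sP$, we have an $\lceil\alpha_0W\rceil$-instance except with probability $e^{-pW/16}$. The target's regret never exceeds $\gamma K\le rR$, so its average is at most $2R$. Under $\sP'$, with probability $1-o(1)$, every random source has an arm with $\theta=b$ in every context. We then have a $\lfloor W/(2r)\rfloor$-instance.

Finally, repeat Steps 2--4 with the reserved arms left out of all sums and products. On typical data, the two likelihoods of a random source differ by $p(\sum_vc_v\Phi_\emptyset(v)-1)$. This is $O(Z^{-2})$ by Eq.~\eqref{eq:phi}. So the sources contribute $O(WZ^{-4})+o(1)=o(1)$. \qed

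\section{Proof for Robust Aggregation}\label{app:agg}

We prove Thm.~\ref{thm:agg}. The total number of calls at accuracy $2^i\sigma$ is Poisson with mean $L4^i$. It exceeds three times its mean with probability at most $e^{-L}$. It remains to prove accuracy.

Let $\cW_t$ be the pool just before \textbf{Sample} is called in round $t$, and put
\[
F_t(u)=\frac1W\sum_{w\in\cW_t}f_w(u)^2.
\]

\paragraph{Step 1: surviving sources agree with the target under $\nu_t$.}
Fix $w$. Given the past, the number of calls \textbf{Compare}$(u,\xi)$ in round $t$ with $|f_w(u)|\ge\xi$ is Poisson with mean
\[
\lambda_t=\sum_{i=0}^I\frac{L4^i}T\,\nu_t\big(|f_w|\ge2^i\sigma\big)\ge\frac L{4T\sigma^2}\,\EE_{\nu_t}\big[f_w^2\,\mathbb I[|f_w|\ge\sigma]\big].
\]
Any such call removes $w$. So $\exp(\sum_{t'\le t}\lambda_{t'})\,\mathbb I[w\in\cW_t]$ is a nonnegative supermartingale. By Ville's inequality, $\sum_{t:w\in\cW_t}\lambda_t\le L$ with probability at least $1-e^{-L}$. In that case $\sum_{t:w\in\cW_t}\EE_{\nu_t}f_w^2\le5T\sigma^2$. Averaging over $w$, with probability at least $1-We^{-L}$,
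\begin{equation}\label{eq:F}
\sum_{t=1}^T\EE_{\nu_t}F_t\le5T\sigma^2.
\end{equation}

\paragraph{Step 2: moments of $\widehat U$.}
Fix $t$ and $u$, and condition on everything before the call to \textbf{Sample}. Let $\bar g$ be the average of the $g_w(u)$ over $Q=Q(u)$, and put $U=\frac1n\sum_{w\in Q}(g_w(u)-\bar g)^2$. Then $U\le\frac1n\sum_{w\in Q}f_w(u)^2$, so $\EE U\le F_t(u)$. Also $\EE|Q|\le n$.

Write $X=g+\zeta$ and $Y=g+\zeta'$ as vectors in $\mathbb R^Q$. Let $C$ be the projection that subtracts the average. Then
\[
n(\widehat U-U)=\langle Cg,\zeta\rangle+\langle Cg,\zeta'\rangle+\langle C\zeta,\zeta'\rangle.
\]
Given $Q$, the three terms are centered and uncorrelated. We have $\|Cg\|^2=nU$, $\|C\|_F^2\le|Q|$ and $n\ge1$. Therefore
\begin{equation}\label{eq:var}
\EE[(\widehat U-U)^2\mid Q]\le2U\sigma^2+\sigma^4|Q|/n.
\end{equation}
It follows that $\EE|\widehat U|\le F_t(u)+\sqrt{2F_t(u)\sigma^2+\sigma^4}\le2F_t(u)+\sigma^2$. So $u$ receives a vote with probability at most $(2F_t(u)/\sigma^2+1)/100$.

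\paragraph{Step 3: no test receives many votes.}
Let $\Psi_t=\sum_u2^{\mathrm{votes}(u)}$ after round $t$. The ratio $\Psi_t/\Psi_{t-1}$ equals one plus the $\nu_t$-mass of the tests that receive a vote. By Step 2,
\[
\Psi_t\exp\Big(-\sum_{t'\le t}\frac{2\,\EE_{\nu_{t'}}F_{t'}/\sigma^2+1}{100}\Big)
\]
is a supermartingale. By Markov's inequality and Eq.~\eqref{eq:F}, outside a further event of probability $e^{-L}$,
\[
\log\Psi_T\le\log|\cU|+L+0.11T\le0.16T.
\]
So each test receives at most $0.16T/\log2<T/4$ votes.

\paragraph{Step 4: an error without a vote is rare.}
Fix $t$ and $u$ again. Consider three events, with probabilities conditional on the past.
\begin{itemize}
\item $|Q\cap G|<\alpha n/2$. This is impossible if $n=W$. Otherwise it has probability at most $e^{-\alpha n/8}\le e^{-5}$.
\item $U\ge600\sigma^2$, but $u$ receives no vote. Then $|\widehat U-U|\ge U/2$. By Eq.~\eqref{eq:var}, this has probability at most $8/600+4/600^2$.
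\item $|Q|\ge\alpha n/2$ and $|\bar X_t(u)-\bar g|>10\sigma/\sqrt\alpha$. For such $Q$, the variance of $\bar X_t(u)$ is at most $2\sigma^2/\alpha$. So this has probability at most $0.02$.
\end{itemize}
These probabilities sum to less than $0.05$.

Suppose that none of the events occurs and $u$ receives no vote. Then some $w\in Q\cap G$ has $(g_w(u)-\bar g)^2\le1200\sigma^2/\alpha$. Hence
\[
|\bar X_t(u)-g_0(u)|\le(10+\sqrt{1200}+1)\,\sigma/\sqrt\alpha\le50\sigma/\sqrt\alpha.
\]
By the Azuma--Hoeffding inequality, the probability that at least $T/4$ rounds contain one of the three events is at most $e^{-0.08T}\le e^{-L}/|\cU|$. Take a union bound over $u$ and combine with Step 3. For every $u$, more than half of the values $\bar X_t(u)$ are accurate, and so is their median. \qed

\section{Proofs for Tiered RL with Unlabeled Sources}\label{app:rl}

\subsection{Proof of Lem.~\ref{lem:pilot}}

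Quantities without a bar refer to the target. Let $N(z)$ be the number of visits to $z$ so far in the pilot, replaced by $1$ if it is zero. Let $\bar M$ be the empirical model, with arbitrary transitions and zero reward at unvisited $z$. In each episode, the pilot plays a policy $\pi\in\Pi$ that maximizes $\sum_z\bar d^\pi(z)/N(z)$.

By Bernstein's and Hoeffding's inequalities, with high probability and at all times,
\begin{equation}\label{eq:bern}
|\bar\mP-\mP|(s'|z)\le\sqrt{\frac{2L\,\mP(s'|z)}{N(z)}}+\frac L{N(z)},\qquad|\bar r-r|(z)\le\sqrt{\frac L{N(z)}}.
\end{equation}

\paragraph{Coverage.}
By Eq.~\eqref{eq:bern} and the AM--GM inequality, each of $\mP(s'|z)$ and $\bar\mP(s'|z)$ is at most $(1+1/H)$ times the other, plus $4HL/N(z)$. Regard $1/N(z)$ as a reward, whose values are at most $H$. Backward induction shows that $\sum_zd^\pi(z)/N(z)$ and $\sum_z\bar d^\pi(z)/N(z)$ are within a factor $e(1+4SH^2L)$ of each other.

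Let $N_t$ and $\pi_t$ be the counts and the policy in episode $t$, and let $z^t_h$ be its trajectory. With high probability,
\[
\sum_t\max_{\pi\in\Pi}\sum_z\frac{d^\pi(z)}{N_t(z)}\preceq\sum_t\sum_z\frac{d^{\pi_t}(z)}{N_t(z)}\le2\sum_{t,h}\frac1{N_t(z_h^t)}+2HL\preceq1.
\]
The middle step uses $\EE e^{-X/H}\le e^{-\EE X/(2H)}$ for $X\in[0,H]$. The last step sums a harmonic series for each $z$.

Counts only increase. So, writing $q(z)=\max_{\pi\in\Pi}d^\pi(z)$, the final counts satisfy $q(z)/N(z)\preceq\eps^2$. Put $\Delta(z)=\|\bar\mP(\cdot|z)-\mP(\cdot|z)\|_1+|\bar r-r|(z)$. Since $\Delta(z)\preceq N(z)^{-1/2}$,
\begin{equation}\label{eq:cov}
\sqrt{q(z)}\,\Delta(z)\preceq\eps,\qquad\sum_zd^\pi(z)\Delta(z)\preceq\eps\quad(\pi\in\Pi).
\end{equation}
By the simulation lemma, the last sum bounds the error in every state occupancy and state-action occupancy of $\pi$. It also bounds $d^\pi_h(s)|\bar V_h^\pi(s)-V_h^\pi(s)|$ for all $h,s$. This proves (a).

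\paragraph{The reference function.}
Assume now that all policies in $\Pi$ are $8\eps$-optimal. Then $d^\pi_h(s)(V_h^*-V_h^\pi)(s)\le8\eps$, because switching to an optimal policy upon reaching $(h,s)$ gains exactly this amount. Together with the bounds above, this gives
\[
\bar d_h^\pi(s)\,|\bar V_h^\pi-V_h^*|(s)\preceq\eps\qquad(\pi\in\Pi).
\]
Define $\Vr_h(s)=\bar V_h^{\pi'}(s)$, where $\pi'\in\Pi$ maximizes $\bar d_h^{\pi'}(s)$, and put $\Vr_{H+1}=0$. Apply the last display to both $\pi$ and $\pi'$, and use $|d^\pi_h(s)-\bar d^\pi_h(s)|\preceq\eps$. We obtain
\begin{equation}\label{eq:ref}
d_h^\pi(s)\,|\bar V_h^\pi-\Vr_h|(s)\preceq\eps.
\end{equation}

\paragraph{Linearization.}
The value difference identity reads
\[
v_0(\pi)-\bar v(\pi)=\sum_zd^\pi(z)\big[r-\bar r+(\mP-\bar\mP)\bar V^\pi_{h+1}\big](z).
\]
First replace $\bar V^\pi$ by $\Vr$. By Eq.~\eqref{eq:bern} and coverage,
\[
d^\pi(z)\,|\bar\mP-\mP|(s'|z)\preceq\eps\sqrt{d^\pi_{h+1}(s')}+\eps^2.
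\]
Since $|\bar V^\pi-\Vr|\le1$, Eq.~\eqref{eq:ref} gives $\sqrt{d^\pi_{h+1}(s')}\,|\bar V^\pi_{h+1}-\Vr_{h+1}|(s')\preceq\sqrt\eps$. So this replacement costs $\preceq\eps^{3/2}$, and the bracket becomes $\theta_0(z)-\bar\theta(z)$.

Next replace $d^\pi$ by $x^\pi$. If $x^\pi(z)=0$, then $d^\pi(z)\le5\Gamma\eps$. Otherwise $|d^\pi-x^\pi|(z)\le\Gamma\eps\le d^\pi(z)$. In both cases,
\[
|d^\pi-x^\pi|(z)\preceq\min\{\eps,q(z)\}\le\sqrt{\eps q(z)}.
\]
Since $|\theta_0-\bar\theta|(z)\le\Delta(z)$, Eq.~\eqref{eq:cov} shows that this replacement also costs $\preceq\eps^{3/2}$. This proves (b). \qed

\subsection{Estimating One Binary Level}\label{app:level}

Fix a phase, a layer $h$ and $k=2^j\le2^J$. Write $\cE=\cE_{h,j}$. This family is closed under taking subsets, and its members have size at most $\min\{k,Z\}$. For each $E\in\cE$, fix a policy $\pi_E$ that witnesses its membership. We may assume that $\cE$ has a nonempty member. The pool starts as the set of all sources that have not resigned.

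For the analysis, let $G$ be a set of $m$ sources that are $\beta$-close. Call these sources and the target \emph{good}. We study an \emph{idealized run}, which differs from the real run by three corrections:
\begin{itemize}
\item good tasks never resign, abort or leave the pool;
\item any samples they lack are supplied by fresh independent draws;
\item \textbf{Compare}$(u,\xi)$ also removes any remaining source with $|f_w(u)|\ge\xi$.
\end{itemize}
The two runs coincide until a correction is first needed.

\begin{lemma}\label{lem:level}
Suppose that the pilot satisfies Lem.~\ref{lem:pilot}(a) and that $\sigma\ge8\beta$. In the idealized run, with high probability, the procedure below estimates $k^{-1}\sum_{z\in E}\theta_0(z)$ within $50(J+1)\sigma/\sqrt\alpha$ for all $E\in\cE$. It takes $\tO(\alpha\Lambda/\sigma^2)+\Poly(S,A,H,L)/\eps$ steps, and needs no correction other than possibly overriding the guards.
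\end{lemma}

\begin{proof}
Good tasks satisfy $|\theta_w-\theta_0|\le\beta\le\sigma/8$ and $|d_w^\pi-d_0^\pi|\le H\beta\le\eps$. By the definition of $x^\pi$, they therefore satisfy $d_w^\pi\ge x^\pi/2$.

\paragraph{Measurements.}
Let $y$ be a function on part of layer $h$, with $y\ge1/(kZ)$. Suppose that a mixture of policies visits each such $z$ with probability at least $y(z)/2$ in every good task.

A \emph{measurement of length $t$} plays this mixture for $\lceil t\rceil+t_0$ steps, where $t_0=16LkZ\preceq1/\eps$. It estimates $\theta_w(z)$ by averaging the reward plus $\Vr_{h+1}(s')$ over the first $\lceil ty(z)/4\rceil$ visits to $z$. A source with too few visits to some $z$ leaves the pool. (If the target has too few, it reports zero.) By a Chernoff bound, with high probability this does not happen to a good task.

Whether a source leaves depends only on the pairs it visits in layer $h$, and on its baseline and monitor episodes. Given all of these, the averaged observations are independent, lie in $[0,1]$, and have means $\theta_w(z)$. So, conditionally on who remains, the estimates are independent and unbiased, with variances at most $1/(ty(z))$.

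We now choose the tests and implement \textbf{Sample}. Put $k_0=(Z^2/W)^{1/3}$.

\paragraph{Case 1: $k\ge k_0$.}
Take $\cU=\cE$ and $g_w(E)=k^{-1}\sum_{z\in E}\theta_w(z)$. Then $T=O(L\min\{k,Z\})$. Choose
\[
n=\min\{W,\max\{40/\alpha,\,W/k\}\}.
\]
For a distribution $\mu$ on $\cE$, let $\mu(z)$ be the probability that its random set contains $z$. Choose $\mu$ to maximize $\sum_z\log\mu(z)$, the sum being over $z\in\bigcup\cE$. First-order optimality gives
\[
\sum_{z\in E}1/\mu(z)\le Z\qquad(E\in\cE).
\]
Play $\pi_E$ with $E\sim\mu$, and take $y(z)=\mu(z)/k$. A single measurement of length $t$ then estimates every $g_w(E)$ with variance at most
\[
k^{-2}\sum_{z\in E}\frac k{t\mu(z)}\le\frac Z{kt}.
\]
We use $t=Z/(k\sigma^2\sqrt n)$.

Before Alg.~\ref{alg:agg} starts, all pool members collect, in parallel, $\lceil2pT+L\rceil$ pairs of such measurements. The estimates are kept sealed. At each call of \textbf{Sample}, every pool member is selected independently with probability $p$, and a selected source opens its next pair. A source that has no pair left leaves the pool instead. By a Chernoff bound, with high probability this never happens. Sealed estimates influence nothing before they are opened, so \textbf{Sample} satisfies Cond.~\ref{cond}.

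Apart from $O(Tt_0)$, the number of steps is
\[
O\big((pT+L)t\big)=\tO\Big(\frac1{\sigma^2}\Big(\frac{Z\sqrt n}W+\frac Z{k\sqrt n}\Big)\Big)=\tO\Big(\frac1{\sigma^2}\Big(\frac Z{\sqrt{mW}}+\frac Z{\sqrt{kW}}\Big)\Big).
\]
Since $Z/\sqrt{kW}\le k_0$, this is $\tO(\alpha\Lambda/\sigma^2)$.

\paragraph{Case 2: $k<k_0$.}
Partition $\bigcup\cE$ into blocks greedily, each time taking a largest member of $\cE$ that is disjoint from the earlier blocks. Let $k(z)\le k$ be the size of the block containing $z$.

Order the elements of any $E\in\cE$ by the time at which they are covered. When the $i$-th element from the end is covered, at least $i$ elements of $E$ are still available, so its block has size at least $i$. Hence
\begin{equation}\label{eq:greedy}
\sum_{z\in E}1/k(z)\le1+\log k\le J+1.
\end{equation}
The tests are now the individual $z\in\bigcup\cE$, with $g_w(z)=k(z)\theta_w(z)/k$. So $T=O(L)$. We estimate $k^{-1}\sum_{z\in E}\theta_0(z)$ by $\sum_{z\in E}\widehat g(z)/k(z)$. By Eq.~\eqref{eq:greedy}, this multiplies the error by at most $J+1$.

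Take $n=\min\{W,40/\alpha\}$. At each call of \textbf{Sample}, every pair (pool member, block $B$) is selected independently with probability $p$. For each selected pair, the source makes two measurements with policy $\pi_B$, with $y=1/k$ on $B$, and with length $t=|B|/(\sigma^2\sqrt n)$. For $z\in B$, the set $Q(z)$ consists of the selected sources that remain in the pool. The variance is at most $(|B|/k)^2\cdot k/t\le\sigma^2\sqrt n$, as required.

By a Chernoff bound, with high probability the blocks selected for any one source have total size at most $2pZ+Lk$. The sources work in parallel. So, apart from $O(TZt_0)$, all calls together take
\[
\tO\big((Z\sqrt n/W+k)/\sigma^2\big)=\tO(\alpha\Lambda/\sigma^2)
\]
steps.

\paragraph{Comparisons.}
Put $\kappa=1$ in Case 1 and $\kappa=k$ in Case 2, so that $\kappa\le\alpha\Lambda$. To run \textbf{Compare}$(u,\xi)$, the target and all pool members measure the pairs that occur in $u$. They use a witness policy, $y=1/k$, and length $t=128\kappa L/\xi^2$.

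The estimate of $g_w(u)$ is a sum of independent terms whose squared ranges total at most $4\kappa/t$. By Hoeffding's inequality, with high probability its error is at most $\xi/8$. We remove each source whose estimate differs from the target's by more than $\xi/2$. This removes every source with $|f_w(u)|\ge\xi$. It keeps $G$, where $|f_w(u)|\le\sigma/8$.

Before Alg.~\ref{alg:agg} starts, we call \textbf{Compare} at accuracy $\sigma\sqrt Z$ on each of the at most $Z$ tests that involve a single pair. Every test is a sum of at most $Z$ of these. So afterwards $|f_w|\le Z^{3/2}\sigma$ on the pool, and we may take $I=\lceil\frac32\log_2Z\rceil$.

By Thm.~\ref{thm:agg}, all comparisons together take
\[
\tO(\kappa/\sigma^2)+O(L4^It_0)\le\tO(\alpha\Lambda/\sigma^2)+\Poly(S,A,H,L)/\eps
\]
steps. The same theorem gives the stated accuracy.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}

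\paragraph{The idealized run.}
Suppose that $m$ sources are $\beta$-close. We show by induction that, with high probability, $\Pi_\ell$ contains an optimal policy of $M_0$, and all its members are $8\cdot2^{-\ell}$-optimal. This is trivial for $\ell=1$.

Consider phase $\ell$, with $\eps=2^{-\ell}$. If $\eps>(4\Gamma')^{-2}$, then $|\widehat v-v_0|\le\eps$ on $\Pi_\ell$ by Lem.~\ref{lem:pilot}(a), and the phase takes $\preceq1$ steps. Otherwise, the estimate in Eq.~\eqref{eq:est} has three errors.
\begin{itemize}
\item Linearization costs $\Gamma'\eps^{3/2}\le\eps/4$.
\item Truncating the binary expansions costs $ZH2^{-J}\le\eps/4$.
\item Lem.~\ref{lem:level} costs $50H(J+1)^2\sigma/\sqrt\alpha=\eps/4$ in total.
\end{itemize}
So again $|\widehat v-v_0|\le\eps$. Elimination therefore keeps an optimal policy, and leaves only $4\eps$-optimal ones. This completes the induction.

By Lem.~\ref{lem:level} and Eq.~\eqref{eq:par}, phase $\ell$ takes $\tO(H^3\Lambda/\eps^2)+\Poly(S,A,H,L)/\eps$ steps. Charge each of these steps $8\eps$.
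\begin{itemize}
\item The phases with $\eps\ge\sqrt{H^3\Lambda/K}$ are charged $\tO(\sqrt{H^3\Lambda K}+\Poly(S,A,H))$ in total.
\item The other phases contain at most $K$ steps, and are charged at most $8\sqrt{H^3\Lambda K}$.
\item After the last phase, each step is charged $\tO(1/K+\beta H/\sqrt\alpha)$.
\end{itemize}
So there is a known number
\[
R=\tO\big(\sqrt{H^3\Lambda K}+\beta HK/\sqrt\alpha+\Poly(S,A,H)\big)
\]
with the following property. With high probability, for each task, the suboptimalities in $M_0$ of its assigned mixtures sum to at most $R$. We define
\begin{equation}\label{eq:theta}
\Theta=R+2\beta HK+2\sqrt{KL}.
\end{equation}
If $\Theta>R_0$, the algorithm runs the baseline, and all three claims hold. Assume from now on that $\Theta\le R_0$.

By Azuma's inequality, with high probability, every $\mathrm{Base}_w$ and $\mathrm{Mon}_w$ stays within $\sqrt{KL}$ of the sum of the values of the policies or mixtures played. This holds in the real run and in the idealized run.

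\paragraph{Claim 3.}
For $w\in G$, we have $|v_w(\pi)-v_0(\pi)|\le\beta H$ for all $\pi$. Hence, at all times in the idealized run,
\[
\mathrm{Base}_w-\mathrm{Mon}_w\le\Theta\qquad\text{and}\qquad\mathrm{Base}_w-\mathrm{Mon}_0\le\Theta.
\]
So the guards never fire for a good task. By Lem.~\ref{lem:level}, no other correction is needed either. The real run therefore equals the idealized run with high probability, and the target's suboptimalities sum to at most $3R$.

\paragraph{Claim 1.}
Now consider the real run on any instance. With high probability, the suboptimalities of every baseline run sum to at most $R_0$. As long as source $w$ has not resigned, $\mathrm{Mon}_w\ge\mathrm{Base}_w-\Theta$. So the suboptimalities of its assigned mixtures sum to at most $R_0+\Theta+2\sqrt{KL}+1=O(R_0)$. Each mixture is played twice, and each baseline policy at most three times. The total is $O(R_0)$.

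\paragraph{Claim 2.}
Suppose that the target has not aborted after $t$ steps. By Assump.~\ref{ovd}, in the rescaled units,
\[
\mathrm{Mon}_0\ge\min_{w\ge1}\mathrm{Base}_w-\Theta\ge t\,v_0^*-\sqrt{ZHK}-R_0-\sqrt{KL}-\Theta.
\]
So its suboptimalities up to an abort sum to $O(R_0)$. After an abort, the baseline adds at most $R_0$.

Finally, choose $c_0$ so that the total failure probability is at most $1/K$. Failures and the at most two leftover iterations add $O(1)$ to each expected regret. Multiplying by $H$ restores the original reward scale and gives the stated bounds. \qed

\end{document}
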